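# Path-averaged quasi-monotone method for stochastic optimization with unknown horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the last-iterate guarantee of Kungurtsev and Shikhman [1] for stochastic composite convex minimization. Let $G^2$ bound the second moment of the subgradient estimates, let $\nu^2\le G^2$ bound it in every single direction, and let $R$ measure a solution by the prox-function. The estimate of [1] yields at best $\sqrt2\,GR/\sqrt{k+1}$ simultaneously for all $k$. By averaging forecasts along the regularization path, we replace $\sqrt2\,G$ by
$$\Gamma=\Big(G^2-\nu^2+\nu\sqrt{2G^2+\nu^2}\Big)^{1/2}\le\min\Big\{3^{1/4}G,\ G+\frac{\nu}{\sqrt2}\Big\}$$
for every iterate, norm and regularizer. This is asymptotically optimal as $\nu/G\to0$. If an earlier iterate may be reported, randomized restarts attain $1.081\,G$ at every noise level, while no method goes asymptotically below $G$.

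## 1 Introduction

In nonsmooth convex optimization, the best guarantees for subgradient methods require the number of iterations to be fixed in advance. With $k$ oracle calls, the optimal error is then $GR/\sqrt{k+1}$, see [5]. The quasi-monotone method of Nesterov and Shikhman [2] needs no horizon and controls every iterate. Kungurtsev and Shikhman [1] extended it to stochastic composite problems. In the notation of Sections 2 and 3, their main theorem reads
$$\mathbb E[F(x_k)]-F(x_*)\le\frac{\gamma_k\Psi(x_*)+B_k}{A_k}.\tag{1}$$
The resulting order $1/\sqrt{k+1}$ is optimal. What can be improved is the constant $c$ in a bound $c\,GR/\sqrt{k+1}$ valid for all $k$, and we show that (1) cannot give $c<\sqrt2$.

We lower this constant in two ways. First, we prove a last-iterate theorem which contains (1) and yields $c=\Gamma/G\le3^{1/4}<1.317$. For isotropic subgradient estimates, $c$ tends to the optimal value $1$ as the dimension grows. Second, we obtain $c<1.081$ for a method which reports a single, possibly earlier, iterate. Both results are nonasymptotic and allow arbitrary norms and unbounded domains. They need only second moments and use no function values. The exact optimal constant for a fixed ratio $\nu/G$ remains open.

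We now place these results in the literature. The forecasts of [1] come from regularized dual averaging [3, 4], and [6] converts general regret bounds into last-iterate bounds. In this generality, $\sqrt2$ is the best published horizon-free constant known to us. For two experts, that is, on an interval, Harvey et al. [7] found the optimal anytime regret constant $1.3069\ldots$. Thus our first result is, in every geometry, within one percent of what a general worst-case regret bound could give. Our second result goes below that value.

For exact subgradients in the Euclidean norm, $c=1$ is attainable with exact line search [8] or a known optimal value [9]. No fixed-step method attains it at every iteration [10]. Zhu, Zhang and Xia [11] obtain the constants $1.0261$ and $1.0285$ for averages of Euclidean projected subgradient iterates. Their radius bounds the distance from the solution to every feasible point. It can equal $2R$ on a ball and is infinite on an unbounded domain.

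Several of our ingredients have precedents. Luo and Schapire [12] mix over horizons with a prescribed prior, and step sizes are learned by aggregation in [13]. An auxiliary learner which sees only directional components of the subgradients appears in [14]. Stopping at a random index [15], antithetic variates [16] and randomly shifted geometric grids are classical devices. Our contributions are the quadratic penalty on tail functions along the regularization path, and the antithetic coupling of consecutive run lengths.

## 2 Path-averaged quasi-monotone method

We study the problem
$$\min_x\ F(x)=\bar f(x)+g(x),\tag{2}$$
assumed to have a solution $x_*$. Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. The setting is that of [1]:

- (i) The function $g$ is proper, closed and convex with convexity parameter $\sigma\ge0$. The function $\bar f$ is convex and finite on $\operatorname{dom}g$.
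- (ii) The prox-function $\Psi$ is closed. On $\operatorname{dom}g$ it is finite, nonnegative and strongly convex with parameter $\beta>0$.
- (iii) For $x\in\operatorname{dom}g$ and an independent sample $\xi$, the oracle returns $w(x,\xi)$. Its mean $\bar w(x)$ is a subgradient of $\bar f$ at $x$, and
$$\mathbb E\|w(x,\xi)\|_*^2\le G^2,\qquad \mathbb E\langle w(x,\xi),d\rangle^2\le\nu^2\|d\|^2\quad\text{for all }d,\tag{3}$$
where $0<\nu\le G$.

The second bound in (3) is no restriction, since $\nu=G$ is always admissible. By $R>0$ we denote a number with $\Psi(x_*)\le\beta R^2/2$.

Choose positive weights $(a_k)_{k\ge0}$, positive nondecreasing parameters $(\gamma_k)_{k\ge0}$, and numbers $\theta\in[0,1)$, $\lambda>0$. Let $w_k$ be the oracle answer at step $k$. For $\gamma>0$ put
$$A_k=\sum_{\ell=0}^ka_\ell,\qquad s_k=\sum_{\ell=0}^ka_\ell w_\ell,\qquad \mu_k(\gamma)=A_k\sigma+\gamma\beta,\qquad b_k(\gamma)=\sum_{\ell=0}^k\frac{a_\ell^2\|w_\ell\|_*^2}{2\mu_\ell(\gamma)},$$
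$$\varphi_k(s,\gamma)=\max_x\{-\langle s,x\rangle-A_kg(x)-\gamma\Psi(x)\}.$$
All quantities with index $-1$ are zero.

Each value $\gamma\ge\gamma_k$ is suited to some future horizon. We rate it by the score
$$Y_k(\gamma)=\varphi_k(s_{k-1},\gamma)-b_{k-1}(\gamma).$$
For a probability measure $p$ on $[\gamma_k,\infty)$, let $C_p(\gamma)=p((\gamma,\infty))$ be its tail function, and define the penalty
$$U_k(p)=\frac{\lambda\gamma_k}{2}\int_{\gamma_k}^\infty\Big(C_p(\gamma)-\frac{\gamma_k}{2\gamma}\Big)^2\frac{d\gamma}{\gamma}.$$
Let $\mathcal P_k$ be the set of such measures with $U_k(p)<\infty$.

> **Path-Averaged Quasi-Monotone Method (PQM).** For $k=0,1,\dots$:
>
> **1. Path.** For $\gamma\ge\gamma_k$, let $z_k(\gamma)=\arg\min_x\{\langle s_{k-1},x\rangle+A_kg(x)+\gamma\Psi(x)\}$.
>
> **2. Weights.** Let $p_k$ maximize $J_k(p)=\int Y_k\,dp-U_k(p)$ over $\mathcal P_k$, and set $\bar z_k=\int z_k\,dp_k$.
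>
> **3. Forecast.** Set $y_k=(1-\theta)z_k(\gamma_k)+\theta\bar z_k$.
>
> **4. Update.** Set $x_k=(A_{k-1}x_{k-1}+a_ky_k)/A_k$.
>
> **5. Sample.** Draw $\xi_k$ and compute $w_k=w(x_k,\xi_k)$.

For $\theta=0$ this is the method of [1]. For every $\theta$, the oracle is called once per iteration, at $x_k$ itself. Steps 1 and 2 require a one-parameter family of prox-solutions and an isotonic regression, which we assume to be computed exactly. In Section 5 they reduce to one scalar formula.

## 3 Convergence analysis

We start with some properties of $\varphi_k$. Write $\omega_k(\gamma)=\Psi(z_k(\gamma))$. Strong convexity gives, for all $x\in\operatorname{dom}g$,
$$-\langle s_{k-1},x\rangle-A_kg(x)-\gamma\Psi(x)\le\varphi_k(s_{k-1},\gamma)-\frac{\mu_k(\gamma)}2\|x-z_k(\gamma)\|^2.\tag{4}$$
Subtracting $a_k\langle w_k,x\rangle$ and maximizing over $x$ yields
$$\varphi_k(s_k,\gamma)\le\varphi_k(s_{k-1},\gamma)-a_k\langle w_k,z_k(\gamma)\rangle+\frac{a_k^2\|w_k\|_*^2}{2\mu_k(\gamma)}.\tag{5}$$
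Inserting $z_k(\gamma)$ into the maximum defining $\varphi_{k-1}(s_{k-1},\tilde\gamma)$ yields
$$\varphi_k(s_{k-1},\gamma)\le\varphi_{k-1}(s_{k-1},\tilde\gamma)-a_kg(z_k(\gamma))-(\gamma-\tilde\gamma)\,\omega_k(\gamma).\tag{6}$$
For $k=0$, inequality (6) holds for all $\tilde\gamma\ge0$ because $\Psi\ge0$.

The first lemma bounds the energy of the whole path by the value of $\Psi$ at its starting point.

**Lemma 1.** *The function $\omega_k$ is nonincreasing, $z_k$ is absolutely continuous, and*
$$\int_{\gamma_k}^\infty\gamma\|z_k'(\gamma)\|^2d\gamma\le\frac{\omega_k(\gamma_k)}\beta.\tag{7}$$
*Moreover, for every $p\in\mathcal P_k$,*
$$\int z_k\,dp=z_k(\gamma_k)+\int_{\gamma_k}^\infty C_p(\gamma)z_k'(\gamma)\,d\gamma.\tag{8}$$

*Proof.* Let $\gamma_k\le\gamma<\tilde\gamma$. Add (4) at $\gamma$ with $x=z_k(\tilde\gamma)$ to (4) at $\tilde\gamma$ with $x=z_k(\gamma)$. This gives
$$\frac{\beta(\gamma+\tilde\gamma)}2\|z_k(\gamma)-z_k(\tilde\gamma)\|^2\le(\tilde\gamma-\gamma)\big(\omega_k(\gamma)-\omega_k(\tilde\gamma)\big).$$
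Hence $\omega_k$ is nonincreasing. Take disjoint intervals of total length $\delta$. By Cauchy–Schwarz, the norms of the increments of $z_k$ over them sum to at most $(\delta\,\omega_k(\gamma_k)/(\beta\gamma_k))^{1/2}$. So $z_k$ is absolutely continuous.

Letting $\tilde\gamma\downarrow\gamma$, we get $\beta\gamma\|z_k'\|^2\le-\omega_k'$ almost everywhere. Integration gives (7), since $\omega_k\ge0$. Finally, $\int C_p\|z_k'\|\,d\gamma<\infty$ by (7) and Cauchy–Schwarz, so (8) follows from Fubini's theorem. ∎

**Lemma 2.** *The maximizer $p_k$ exists and is unique, and for all $p\in\mathcal P_k$,*
$$J_k(p)\le J_k(p_k)-\frac{\lambda\gamma_k}2\int_{\gamma_k}^\infty(C_p-C_{p_k})^2\frac{d\gamma}\gamma.\tag{9}$$

*Proof.* Identify $p$ with $C_p$. Then $\mathcal P_k$ is the closed convex set of nonincreasing $[0,1]$-valued elements of $L^2([\gamma_k,\infty),d\gamma/\gamma)$. The convex function $\varphi_k(s_{k-1},\cdot)$ has the subgradient $-\omega_k(\gamma)$ at $\gamma$. By Tonelli's theorem,
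$$\int Y_k\,dp=Y_k(\gamma_k)-\int_{\gamma_k}^\infty C_p\,\omega_k\,d\gamma-\int_{\gamma_k}^\infty C_p\,b_{k-1}'\,d\gamma.$$
The first integral on the right takes values in $[0,\infty]$. It is convex in $C_p$ and lower semicontinuous by Fatou's lemma. The second is linear and continuous, as $b_{k-1}'(\gamma)=O(\gamma^{-2})$. Thus $-J_k$ is proper, lower semicontinuous and $\lambda\gamma_k$-strongly convex, which implies all the claims. ∎

**Lemma 3.** *The point mass at $\gamma_k$ has penalty $U_k=\lambda\gamma_k/16$. For $k\ge1$, every $p\in\mathcal P_k$ belongs to $\mathcal P_{k-1}$ and satisfies*
$$U_{k-1}(p)\le U_k(p)+\frac{3\lambda}{16}(\gamma_k-\gamma_{k-1}).\tag{10}$$

*Proof.* The first claim follows by integrating with $C_p=0$. For (10), we may assume $r=\gamma_{k-1}<t=\gamma_k$. Maximization over $C\in\mathbb R$ shows that
$$r\Big(C-\frac r{2\gamma}\Big)^2-t\Big(C-\frac t{2\gamma}\Big)^2\le\frac{rt(t-r)}{4\gamma^2}.$$
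The integral of the right-hand side over $[t,\infty)$ against $d\gamma/\gamma$ is
$$\frac{r(t-r)}{8t}=\int_r^t\frac{r^2}{8\gamma^2}\,d\gamma.$$
Since $C_p=1$ on $[r,t)$, it follows that
$$U_{k-1}(p)-U_k(p)\le\frac\lambda2\int_r^tq(r/\gamma)\,d\gamma,\qquad q(u)=u\Big(1-\frac u2\Big)^2+\frac{u^2}8.$$
On $[0,1]$ we have $q'(u)=(1-u)(1-3u/4)\ge0$. Hence $q\le q(1)=3/8$ there. ∎

Let us also record why the expectations below exist. Put $N_k=1+\sum_{\ell<k}\|w_\ell\|_*^2$, and allow constants to depend on $k$ and on the problem. The function $g$ has an affine minorant, and $\Psi$ grows at least quadratically. Comparing $z_k(\gamma_k)$ with a fixed feasible point therefore shows that $\omega_k(\gamma_k)$, $|g(z_k(\gamma_k))|$ and $|Y_k(\gamma_k)|$ are $O(N_k)$. By monotonicity of $\omega_k$, so is $\sup_\gamma\|z_k(\gamma)\|^2$. Comparing $p_k$ with the point mass at $\gamma_k$ then gives
$$A_k\int g(z_k)\,dp_k\le-\int Y_k\,dp_k+O(N_k)\le O(N_k).$$
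In particular, $\bar z_k\in\operatorname{dom}g$ and $F(x_k)$ is integrable.

To state the rate, we set
$$B_k=\frac12\sum_{\ell=0}^k\frac{a_\ell^2\,\mathbb E\|w_\ell\|_*^2}{\mu_\ell(\gamma_\ell)},\qquad \bar B_k=\frac12\sum_{\ell=0}^k\frac{a_\ell^2\,\mathbb E\|w_\ell\|_*^2}{\mu_\ell(\gamma_k)}.$$
Here $B_k$ is the term in (1). The smaller term $\bar B_k$ corresponds to using the final parameter $\gamma_k$ from the start.

**Theorem 1.** *Let $(x_k)_{k\ge0}$ be generated by (PQM) with parameters satisfying*
$$\theta a_k^2\nu^2\le2(1-\theta)\beta\lambda\,\gamma_k(\gamma_k-\gamma_{k-1}),\qquad k\ge0.\tag{11}$$
*Then, for all $k\ge0$,*
$$\mathbb E[F(x_k)]-F(x_*)\le\frac1{A_k}\Big[\gamma_k\Psi(x_*)+(1-\theta)B_k+\theta\Big(\bar B_k+\frac{\lambda\gamma_k}4\Big)\Big].\tag{12}$$

For $\theta=0$, condition (11) always holds and (12) is (1).

*Proof.* For $k\ge0$, put $X_k(\gamma)=\varphi_k(s_k,\gamma)-b_k(\gamma)$ and
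$$\chi_k=\varphi_k(s_k,\gamma_k)-\sum_{\ell=0}^k\frac{a_\ell^2\|w_\ell\|_*^2}{2\mu_\ell(\gamma_\ell)},\qquad \Phi_k=\sup_{p\in\mathcal P_k}\Big\{\int X_k\,dp-U_k(p)\Big\}-\frac{3\lambda\gamma_k}{16}.$$
We extend the Lyapunov function of [1] to
$$V_k=A_k\big(F(x_k)-F(x_*)\big)+(1-\theta)\chi_k+\theta\Phi_k+\big[\langle s_k,x_*\rangle+A_kg(x_*)\big].$$
Let $\mathbb E_k$ denote expectation given $\xi_0,\dots,\xi_{k-1}$. These samples determine $z_k(\cdot)$, $p_k$, $y_k$ and $x_k$. Following the four terms of $V_k$, write
$$\mathbb E_k[V_k]-V_{k-1}=\mathrm I+(1-\theta)\,\mathrm{II}+\theta\,\mathrm{III}+\mathrm{IV}.$$
We bound these increments by means of the convex function $l_k(x)=\langle\bar w(x_k),x\rangle+g(x)$.

**Estimation of I.** The subgradient inequality at $x_k$ and Step 4 give
$$A_k\bar f(x_k)-A_{k-1}\bar f(x_{k-1})-a_k\bar f(x_*)\le a_k\langle\bar w(x_k),y_k-x_*\rangle.$$
Also, $A_kg(x_k)\le A_{k-1}g(x_{k-1})+a_kg(y_k)$. Hence
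$$\mathrm I\le a_k\big(l_k(y_k)-l_k(x_*)\big).$$

**Estimation of II.** Use (5) and (6) with $\gamma=\gamma_k$ and $\tilde\gamma=\gamma_{k-1}$:
$$\mathrm{II}\le-a_kl_k(z_k(\gamma_k))-(\gamma_k-\gamma_{k-1})\,\omega_k(\gamma_k).$$
The last term is discarded in [1]. Here it will pay for learning the weights $p_k$.

**Estimation of III.** By (5), we have $X_k(\gamma)\le Y_k(\gamma)-a_k\langle w_k,z_k(\gamma)\rangle$. Let $p\in\mathcal P_k$ and $D=C_p-C_{p_k}$. From (8) and (9),
$$\int X_k\,dp-U_k(p)\le J_k(p_k)-a_k\langle w_k,\bar z_k\rangle-\int_{\gamma_k}^\infty\Big(a_kD\,\langle w_k,z_k'\rangle+\frac{\lambda\gamma_k}{2\gamma}D^2\Big)d\gamma.$$
Complete the square in $D$ and take the supremum over $p$:
$$\Phi_k+\frac{3\lambda\gamma_k}{16}\le J_k(p_k)-a_k\langle w_k,\bar z_k\rangle+\frac{a_k^2}{2\lambda\gamma_k}\int_{\gamma_k}^\infty\gamma\,\langle w_k,z_k'(\gamma)\rangle^2d\gamma.\tag{13}$$
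The path is fixed before $\xi_k$ is drawn. So, by (3) and (7), the last integral has conditional expectation at most $\nu^2\omega_k(\gamma_k)/\beta$.

Next, (6) with $\tilde\gamma=\gamma$ gives $Y_k(\gamma)\le X_{k-1}(\gamma)-a_kg(z_k(\gamma))$. By Jensen's inequality and (10),
$$J_k(p_k)\le\int X_{k-1}\,dp_k-U_k(p_k)-a_kg(\bar z_k)\le\Phi_{k-1}+\frac{3\lambda\gamma_k}{16}-a_kg(\bar z_k).$$
For $k=0$, the second inequality holds because $X_{-1}=\Phi_{-1}=0$ and $U_0\ge0$. Substituting into (13), we obtain
$$\mathrm{III}\le-a_kl_k(\bar z_k)+\frac{a_k^2\nu^2}{2\beta\lambda\gamma_k}\,\omega_k(\gamma_k).$$

**Estimation of IV.** Unbiasedness gives $\mathrm{IV}=a_kl_k(x_*)$.

Step 3 implies $l_k(y_k)\le(1-\theta)l_k(z_k(\gamma_k))+\theta l_k(\bar z_k)$. Adding the four estimates and using (11), we find
$$\mathbb E_k[V_k]-V_{k-1}\le\Big(\frac{\theta a_k^2\nu^2}{2\beta\lambda\gamma_k}-(1-\theta)(\gamma_k-\gamma_{k-1})\Big)\omega_k(\gamma_k)\le0.$$
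Thus $\mathbb E[V_k]\le V_{-1}=0$.

Choosing the point mass at $\gamma_k$ shows that $\Phi_k\ge X_k(\gamma_k)-\lambda\gamma_k/4$. Moreover,
$$\varphi_k(s_k,\gamma_k)\ge-\langle s_k,x_*\rangle-A_kg(x_*)-\gamma_k\Psi(x_*).$$
Inserting both bounds into $\mathbb E[V_k]\le0$ proves (12). ∎

We now take the weights and the growth of $\gamma_k$ used in [1, Corollary 1]. For $\rho>0$, let
$$a_k=1,\qquad\gamma_k=\rho\sqrt{k+1},\qquad\theta=1-\frac\nu{\sqrt{2G^2+\nu^2}},\qquad\lambda=\frac{\theta\nu^2}{(1-\theta)\beta\rho^2}.\tag{14}$$

**Corollary 1.** *Let $\Gamma^2=G^2-\nu^2+\nu\sqrt{2G^2+\nu^2}$. With the parameters (14), for all $k\ge0$,*
$$\mathbb E[F(x_k)]-F(x_*)\le\Big(\rho\Psi(x_*)+\frac{\Gamma^2}{2\rho\beta}\Big)\frac1{\sqrt{k+1}}.\tag{15}$$
*In particular, $\rho=\Gamma/(\beta R)$ gives*
$$\mathbb E[F(x_k)]-F(x_*)\le\frac{\Gamma R}{\sqrt{k+1}}\le\min\Big\{3^{1/4}G,\ G+\frac\nu{\sqrt2}\Big\}\frac R{\sqrt{k+1}}.$$

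*Proof.* Condition (11) follows from $2\gamma_k(\gamma_k-\gamma_{k-1})\ge\gamma_k^2-\gamma_{k-1}^2=\rho^2$. Further,
$$B_k\le\frac{G^2\sqrt{k+1}}{\rho\beta},\qquad\bar B_k\le\frac{G^2\sqrt{k+1}}{2\rho\beta}.$$
With $u=1-\theta$, we therefore have
$$(1-\theta)B_k+\theta\Big(\bar B_k+\frac{\lambda\gamma_k}4\Big)\le\frac{\sqrt{k+1}}{2\rho\beta}\Big[(1+u)G^2+\frac{(1-u)^2\nu^2}{2u}\Big].$$
The bracket is minimized at $u=\nu/\sqrt{2G^2+\nu^2}$, where it equals $\Gamma^2$. This proves (15).

As a minimum of nondecreasing functions of $\nu$, the quantity $\Gamma^2$ is at most its value $\sqrt3\,G^2$ at $\nu=G$. Finally, $\sqrt{2G^2+\nu^2}\le\sqrt2\,G+\nu$ gives $\Gamma^2\le G^2+\sqrt2\,G\nu\le(G+\nu/\sqrt2)^2$. ∎

The corresponding estimate in [1] has $2G^2$ in place of $\Gamma^2$, so (15) is strictly smaller for every problem and every $k$. No other choice of parameters in (1) closes this gap.

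**Proposition 1.** *Let $\sigma=0$, $\Psi(x_*)=\beta R^2/2$ and $\mathbb E\|w_k\|_*^2=G^2$ for all $k$. If the right-hand side of (1) is at most $c\,GR/\sqrt{k+1}$ for all large $k$, then $c\ge\sqrt2$.*

*Proof.* By scaling, let $\beta=G=R=1$. Put
$$h_k=\sum_{\ell\le k}\frac{a_\ell^2}{\gamma_\ell},\qquad m_k=\frac{A_k}{\sqrt{k+1}},\qquad M_k=\max_{\ell\le k}m_\ell.$$
The hypothesis says that $\gamma_k+h_k\le2cm_k$ for large $k$. Then $a_k\le\sqrt{\gamma_kh_k}\le cm_k$. Hence $A_{k-1}/A_k\to1$, and so $M_{k-1}/M_k\to1$. Cauchy–Schwarz gives $m_k^2\le m_{k-1}^2+a_k^2$, and so $a_k^2\ge M_k^2-M_{k-1}^2$.

Moreover, $M_k\to\infty$. Otherwise $\sum_{\ell\le k}a_\ell^2\le\gamma_kh_k$ would be bounded. This would force $m_k\to0$, contradicting $2cm_k\ge\gamma_0$.

Let $h=\liminf h_k/M_k\le2c$ and $\varepsilon>0$. For large $k$ we have $\gamma_k\le(2c-h+\varepsilon)M_k$, and therefore
$$h_k-h_{k-1}=\frac{a_k^2}{\gamma_k}\ge\frac{2-o(1)}{2c-h+\varepsilon}\,(M_k-M_{k-1}).$$
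Summing and letting $\varepsilon\to0$ gives $2\le h(2c-h)\le c^2$. ∎

Next we check that the classical lower bound with constant $1$ persists for every $\nu>0$. Consequently, Corollary 1 is optimal up to the factor $1+\nu/(\sqrt2\,G)$. The proof uses independent copies of the standard hard function, see [5], and a random rotation as in [17].

**Proposition 2.** *Let the norm be Euclidean, $\Psi=\|\cdot\|^2/2$, and let $g$ be the indicator of the ball of radius $R$. Fix $\nu\in(0,G]$ and $\varepsilon\in(0,1)$. For all large $k$ there is a dimension $n$ with the following property. Every randomized method making $k$ oracle calls, even one that knows $k$,  has expected error at least $(1-\varepsilon)GR/\sqrt{k+1}$ on some problem satisfying (3).*

*Proof.* Let $G=R=1$, $m=\lceil\nu^{-2}\rceil$, $N=\lceil(1+\varepsilon)k/m\rceil$ and $\delta>0$. Draw a uniformly random orthonormal family $(e_{j,i})_{j\le m,\,i\le N}$. Let $\xi$ be uniform on $\{1,\dots,m\}$, and put
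$$f(x,j)=\max_{1\le i\le N}\{\langle e_{j,i},x\rangle-2i\delta\},\qquad\bar f(x)=\mathbb E_\xi f(x,\xi).$$
The oracle returns $e_{\xi,i}$ for the least maximizing $i$. Then (3) holds by Bessel's inequality. The point $-\sum_{j,i} e_{j,i}/\sqrt{mN}$ shows that $F(x_*)\le-1/\sqrt{mN}$.

Consider a modified run. When block $j$ is sampled for the $i$-th time, $i\le N$, we disclose $e_{j,i}$. Answers are computed from the disclosed vectors only. Given the past, each undisclosed vector is uniform on the unit sphere of a subspace of dimension at least $n-mN$. By Chebyshev's inequality, outside an event of probability at most
$$\frac{(k+1)mN}{\delta^2(n-mN)},$$
every query and the output have inner product of modulus less than $\delta$ with every vector not previously disclosed. In that case the newly disclosed index beats all larger ones, so the modified and true runs coincide.

With probability tending to one as $k\to\infty$, each block is sampled fewer than $N$ times. On both events, the output has value at least $-(2N+1)\delta$. Choose $\delta$ small and then $n$ large. The error, averaged over the random family, is at least $(1-o(1))/\sqrt{(1+\varepsilon)k}$. Since $(1+\varepsilon)^{-1/2}>1-\varepsilon$, some family proves the claim. ∎

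## 4 Antithetic restart method

We now allow the reported point to differ from the current test point. A *run with parameter $\gamma$* is the regularized dual averaging sequence
$$z_t=\arg\min_x\Big\{\sum_{i<t}\langle w(z_i,\xi_i),x\rangle+(t+1)g(x)+\gamma\Psi(x)\Big\},\qquad t\ge0.$$
Computing $z_t$ takes $t$ oracle calls. Inequalities (5) and (6) hold for arbitrary vectors $w_k$. Sum them with unit weights and constant $\gamma$, take expectations, and use the subgradient inequality. For every integer $S\ge0$ this gives
$$\sum_{t<S}\mathbb E[F(z_t)-F(x_*)]\le\gamma\Psi(x_*)+\frac{G^2S}{2\beta\gamma}.$$
Let $u$ be uniform on $(0,1)$ and independent of the run. Linear interpolation between integers shows that, for every real $S>0$,
$$\mathbb E\big[F(z_{\lfloor uS\rfloor})\big]-F(x_*)\le\frac{\gamma\Psi(x_*)}S+\frac{G^2}{2\beta\gamma}.\tag{16}$$
Thus the guarantee for horizon $S$ consumes at most $uS$ calls. Since $1-u$ is also uniform, the remaining calls buy a second such guarantee with a different $\gamma$. We use this to prepare the next run while the present one is still being reported.

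> **Antithetic Restart Method (ARM).**
>
> **0. Initialize.** Choose $\rho>0$ and draw independent uniform $u,v\in(0,1)$. For $j\in\mathbb Z$, set $T_j=9^{j+v}$. Put $u_j=u$ for even $j$ and $u_j=1-u$ for odd $j$.
>
> **1. Run.** In increasing order of $j$, start a fresh run $(z_t^j)$ with parameter $\rho\sqrt{T_j}$. Stop it after $\lfloor u_j(T_{j+1}-T_{j-1})\rfloor$ oracle calls.
>
> **2. Report.** After $k$ calls in total, find $j$ with $T_j\le k+1<T_{j+1}$. Report $\hat x_k=z_t^j$, where $t=\lfloor u_j(k+1-T_{j-1})\rfloor$.

Runs with sufficiently negative $j$ make no calls, so Step 1 is well defined.

**Theorem 2.** *Almost surely, $\hat x_k$ is available after $k$ oracle calls. For all $k\ge0$,*
$$\mathbb E[F(\hat x_k)]-F(x_*)\le\Big(\frac{3\ln(8/5)}{2\ln3}\,\rho\Psi(x_*)+\frac1{\ln3}\cdot\frac{G^2}{\rho\beta}\Big)\frac1{\sqrt{k+1}}.\tag{17}$$
*In particular, $\rho=2G/\big(\beta R\sqrt{3\ln(8/5)}\big)$ gives*
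$$\mathbb E[F(\hat x_k)]-F(x_*)\le\frac{\sqrt{3\ln(8/5)}}{\ln3}\cdot\frac{GR}{\sqrt{k+1}}<1.081\,\frac{GR}{\sqrt{k+1}}.$$

*Proof.* Let $T=k+1$, and let $j,t$ be as in Step 2. Since $T<T_{j+1}$, run $j$ reaches the index $t$. The length bounds of the earlier runs telescope separately over even and odd indices:
$$\sum_{i<j}u_i(T_{i+1}-T_{i-1})=(1-u_j)T_j+u_jT_{j-1}.$$
Adding $u_j(T-T_{j-1})$, we see that $\hat x_k$ needs at most $(1-u_j)T_j+u_jT$ calls. Almost surely $T_j<T$, so this bound is less than $k+1$. The number of calls is an integer and hence at most $k$.

Regard each run as an infinite sequence driven by its own samples. Given $v$, the index $j$ is fixed, and $u_j$ is uniform and independent of run $j$. Apply (16) with $S=T-T_j/9$, and write $\tau=T/T_j$:
$$\mathbb E[F(\hat x_k)\mid v]-F(x_*)\le\Big(\rho\Psi(x_*)\frac{\sqrt\tau}{\tau-1/9}+\frac{G^2}{2\rho\beta}\sqrt\tau\Big)\frac1{\sqrt T}.$$
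For every $k$, the variable $\log_9\tau$ is uniform on $[0,1)$. Hence $\mathbb E\sqrt\tau=2/\ln3$, and
$$\mathbb E\frac{\sqrt\tau}{\tau-1/9}=\frac1{\ln3}\int_1^3\frac{dy}{y^2-1/9}=\frac{3\ln(8/5)}{2\ln3}.$$
This proves (17). The last claim follows by substitution. ∎

For $\rho=1$, the method needs neither $G$ nor $R$. The factor $\Psi(x_*)+G^2/\beta$ of [1, Corollary 1] is then replaced by at most $0.642\,\Psi(x_*)+0.911\,G^2/\beta$. Moreover, $\hat x_k$ is a single prox-solution, so it keeps any sparsity induced by $g$.

## 5 Illustration

We evaluate (PQM) and its guarantee on the $\ell_1$-regularized Huber regression considered in [1]. The numbers below come from Corollary 1; we report no experiments.

Let the norm be Euclidean, $\Psi=\|\cdot\|^2/2$ and $g=\kappa\|\cdot\|_1$. With componentwise operations, put
$$d_k=-\operatorname{sgn}(s_{k-1})\max\{|s_{k-1}|-A_k\kappa,0\},\qquad W_k=\sum_{\ell<k}a_\ell^2\|w_\ell\|^2.$$
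Then $z_k(\gamma)=d_k/\gamma$ and $Y_k(\gamma)=(\|d_k\|^2-W_k)/(2\gamma)$. Pointwise maximization over $C_p(\gamma)\in[0,1]$ in Step 2 gives
$$C_{p_k}(\gamma)=\min\Big\{1,\frac{q_k\gamma_k}\gamma\Big\},\qquad q_k=\frac12\max\Big\{0,\ 1+\frac{W_k-\|d_k\|^2}{\lambda\gamma_k^2}\Big\}.$$
This function is nonincreasing, so it is the maximizer. By (8), the forecast is
$$y_k=(1-\theta+\theta r_k)\frac{d_k}{\gamma_k},\qquad r_k=\begin{cases}1-q_k/2,&q_k\le1,\\ 1/(2q_k),&q_k>1.\end{cases}$$
Thus (PQM) rescales the soft-thresholded forecast by one scalar and still costs $O(n)$ operations per iteration.

For the Huber loss with threshold $\delta$, the oracle returns the sampled feature vector times a number in $[-\delta,\delta]$. If $\Sigma$ is the second-moment matrix of the features, we may take
$$G^2=\delta^2\operatorname{tr}\Sigma,\qquad\nu^2=\delta^2\lambda_{\max}(\Sigma).$$
For ten independent features uniform on $[-5,5]$ and an intercept, $\nu^2/G^2=25/253$. The last-iterate constant then drops from $\sqrt2$ to less than $1.165$. For $10^4$ isotropic features it is below $1.008$.
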